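# HÖLDER EXPONENTS OF FULL STABILITY AND THE COMPLEXITY OF SQP-TYPE METHODS IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We relate the exponent $\alpha\in[\frac12,1]$ of full stability to the number of linearized subproblems needed to minimize $\varphi(x)+\theta(g(x))$ locally with accuracy $\varepsilon$. Here $\varphi$ and $g$ have Lipschitzian second derivatives, and $\theta$ is any proper lower semicontinuous convex function on $\mathbb R^m$. Under strong variational sufficiency, without nondegeneracy or an error bound, we construct a local stabilized SQP method whose error after $k$ subproblems is at most $\exp(-k^2/(240m))$. If the solution is also stable with exponent $\alpha=(1+\gamma)/2>\frac12$, then $O\big(\gamma^{-1}\ln(1+\gamma\sqrt{m\ln(1/\varepsilon)})\big)$ subproblems suffice. For deterministic methods that access $\theta$ only through linearized subproblems, we prove lower bounds on a class of strongly convex problems. For small $\varepsilon$ they match the upper bounds in $m$ and $\varepsilon$ when $\alpha=\frac12$, and in $\alpha$ and $\varepsilon$ when $m$ is fixed. In particular, no such method has R-order above $2\alpha$ throughout this class.

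**Key words:** full stability; strong stability; degenerate constraints; sequential quadratic programming; cutting planes; oracle complexity; semidefinite programming

**MSC2020 subject classification:** Primary: 90C31, 90C55; secondary: 90C60, 49J53, 90C22

## 1 Introduction

A local minimizer is *fully stable* in the sense of Levy, Poliquin and Rockafellar [14] if it stays locally unique and moves in a Lipschitzian way under a tilt $v$ of the objective and a perturbation $p$ of the data. Mordukhovich and Nghia [15] singled out the *Hölderian* version, with exponent $\frac12$ in $p$. Mordukhovich, Nghia and Rockafellar [16] characterized both properties and applied them to constraints $g(x)\in\Theta$ with $\Theta$ convex. Under the Robinson constraint qualification, Kojima's strong stability [12] of a minimizer always gives the exponent $\frac12$. For reducible and nondegenerate constraints, Lipschitzian full stability amounts to strong regularity at a minimizer. The authors of [16] point to numerical algorithms as a main motivation for these notions, and they call for results that avoid nondegeneracy.

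Strong regularity yields quadratic convergence of sequential quadratic programming (SQP); see [11]. We ask what speed is attainable without it. The exponent $\frac12$ of [16] is critical here. Linearizing $g$ at distance $e$ from the solution perturbs the data by about $e^2$, which may move the solution by $e^{2\alpha}$. For $\alpha=\frac12$ this estimate promises no progress.

Earlier results on fast convergence without nondegeneracy use additional structure. The stabilized SQP method of Wright [21] and Hager [9] converges superlinearly under second-order sufficiency for nonlinear programs (Fernández and Solodov [6]) and for piecewise linear-quadratic composite problems (Hang and Sarabi [10]). In both cases a Lipschitzian primal-dual error bound is available. For semidefinite programs, Yamakawa [22] assumes the strict Robinson condition, which forces a unique multiplier. The lower bounds for Newton and Gauss–Newton methods in [2, 23] count evaluations of unknown smooth data. Here the smooth data are known, and we count subproblems.

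We consider the problem of minimizing $\varphi+\theta\circ g$, where $\varphi$ and $g$ have locally Lipschitzian second derivatives and $\theta$ is convex on $\mathbb R^m$. Put $T:=\ln(1/\varepsilon)$ and $\gamma:=2\alpha-1$. The main results are as follows.

**(a)** Under the monotonicity condition (H1) of Section 2, a locally started stabilized SQP method reaches accuracy $\varepsilon$ within $\lceil\sqrt{240mT}\,\rceil$ subproblems. This covers strongly stable minimizers over *every* closed convex set $\Theta$ under the Robinson constraint qualification.

**(b)** Under the two-point version (H2) of that condition and stability with a known exponent $\alpha>\frac12$, the count drops to $O\big(\gamma^{-1}\ln(1+\gamma\sqrt{mT})\big)$. Lipschitzian full stability for canonical perturbations, with the Robinson constraint qualification, implies both assumptions and gives $O(\ln T)$.

**(c)** Consider deterministic methods that learn about $\theta$ only from linearized subproblems. On a class of strongly convex problems and for small $\varepsilon$, bound (a) is optimal up to an absolute factor. For fixed $m$, bound (b) is optimal up to a factor independent of $\alpha$ and $\varepsilon$.

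In this model and for fixed $m$, the Hölderian case thus costs $\sqrt{\ln(1/\varepsilon)}$ subproblems, while the Lipschitzian case costs $\ln\ln(1/\varepsilon)$.

The idea behind (a) is that a failed Newton step separates the current multiplier estimate from the true multiplier with a definite margin. Extracting a separating hyperplane from an inexact proximal step goes back to Solodov and Svaiter [20]. We feed such hyperplanes into the center-of-gravity method of Levin [13] and Newman [18]. The lower bounds use resisting oracles in the manner of Nemirovsky and Yudin [17].

Section 2 connects our assumptions with known stability notions. Sections 3, 4 and 5 prove (a), (b) and (c), respectively. Section 6 treats semidefinite programs, and Section 7 discusses limitations and open questions.

All norms are Euclidean, $\mathbb B_\rho(x)$ is the closed ball, and $A^*$ is the adjoint of $A$. We write $a\circ b$ for the componentwise product of vectors, $a^2:=a\circ a$, and $\mathbf 1:=(1,\dots,1)$.

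## 2 Preliminaries from Stability Theory

Let $\theta:\mathbb R^m\to(-\infty,\infty]$ be proper, lower semicontinuous and convex. Let $\varphi:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ have locally Lipschitzian second derivatives. We study $\mathcal P(0,0)$ within the canonically perturbed family
$$\mathcal P(v,p)\qquad\text{minimize }\ f(x,p)-\langle v,x\rangle,\qquad f(x,p):=\varphi(x)+\theta(g(x)+p).$$
Constraints $g(x)\in\Theta$ correspond to the indicator function of $\Theta$.

Put $L(x,\lambda):=\varphi(x)+\langle\lambda,g(x)\rangle$. We call $z=(x,\lambda,v,p)$ a *KKT quadruple* if
$$v=\nabla_xL(x,\lambda)\quad\text{and}\quad\lambda\in\partial\theta(y),\qquad y:=g(x)+p.$$
Fix a KKT quadruple $\bar z=(\bar x,\bar\lambda,0,0)$ and put $\bar y:=g(\bar x)$. We say that $z$ is *$\rho$-close* if $\|x-\bar x\|$, $\|\lambda-\bar\lambda\|$ and $\|p\|$ are at most $\rho$.

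Given $\rho\in(0,1]$, choose $M$ such that on $\mathbb B_\rho(\bar x)$ we have $\|\nabla^2g\|\le M$ and $\|\nabla^2_{xx}L(\cdot,\bar\lambda)\|\le M$, and $\nabla^2_{xx}L(\cdot,\lambda)$ is $M$-Lipschitz whenever $\|\lambda-\bar\lambda\|\le\rho$.

For two KKT quadruples define
$$[z,z']:=\langle v-v',x-x'\rangle+\langle\lambda-\lambda',p-p'\rangle .$$
With $B_\lambda(x',x):=L(x',\lambda)-L(x,\lambda)-\langle\nabla_xL(x,\lambda),x'-x\rangle$, direct expansion gives
$$[z,z']=\langle\lambda-\lambda',y-y'\rangle+B_\lambda(x',x)+B_{\lambda'}(x,x').\tag{2.1}$$
The first term on the right is nonnegative. Hence for $x,x'\in\mathbb B_\rho(\bar x)$,
$$[z,z']\ge-M\big(1+\max\{\|\lambda-\bar\lambda\|,\|\lambda'-\bar\lambda\|\}\big)\|x-x'\|^2.\tag{2.2}$$

**Definition 2.1 (monotonicity and calmness conditions).** *Let $\mu,\ell>0$, $r\ge0$ and $\alpha\in[\frac12,1]$. Each of the following is required for all $\rho$-close KKT quadruples:*

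**(H1)** $\ \mu\|x-\bar x\|^2\le[z,\bar z]+r\|p\|^2$;

**(H2)** $\ \mu\|x-x'\|^2\le[z,z']+r\|p-p'\|^2$;

**(H3)** $\ \|x-\bar x\|\le\ell(\|v\|+\|p\|^\alpha)$.

Clearly (H2) implies (H1). It also implies that $\rho$-close quadruples satisfy
$$\|x-x'\|\le\ell\big(\|v-v'\|+\|p-p'\|^\alpha\big)\tag{2.3}$$
with $\alpha=\frac12$ and some $\ell$.

We call $\bar x$ *fully stable with exponent $\alpha$* if, for $(v,p)$ near zero, $\mathcal P(v,p)$ has a unique minimizer over a fixed ball about $\bar x$, these minimizers satisfy (2.3), and $\bar x$ is the one for $(0,0)$. The cases $\alpha=1$ and $\alpha=\frac12$ are the Lipschitzian and Hölderian full stability of [16]. The Robinson constraint qualification (RCQ) reads $0\in\operatorname{int}\{\bar y+\nabla g(\bar x)\mathbb R^n-\operatorname{dom}\theta\}$.

**Proposition 2.2 (validity of the conditions).** *The following hold with suitable constants.*

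**(i)** *Strong variational sufficiency* [19] *at $(\bar x,\bar\lambda)$ implies* (H2).

**(ii)** *Under RCQ, full stability with exponent $\alpha$ implies* (H3). *If $\alpha=1$, it also implies* (H2) *for every multiplier $\bar\lambda$.*

**(iii)** *Let $\theta$ be the indicator of a closed convex set $\Theta$, and let $\bar x$ be a strongly stable local minimizer* [16, Definition 5.2] *satisfying RCQ. Then* (H2) *holds for every multiplier $\bar\lambda$.*

**Proof.** The KKT quadruples are exactly those with $(v,\lambda)\in\partial f(x,p)$, and $f$ is continuous along them. The assumption in (i) says that $f+\frac r2\|p\|^2$ is variationally strongly convex at $(\bar x,0)$ for $(0,\bar\lambda)$ and some $r$. Its subdifferential is then locally strongly monotone [3, Theorem 2.1], which gives (H2).

Under RCQ, $f$ meets the standing assumptions of [16]; see [14, Proposition 2.2]. By [16, Theorem 3.4 and Remark 3.5], near a Hölderian fully stable minimizer the stationary points coincide with the local minimizers above. This gives (H3) in (ii). For $\alpha=1$, Benko and Rockafellar [3, Theorem 1.1] showed that full stability and prox-regularity of $f$, which holds in the composite format, imply strong variational sufficiency at every multiplier. So (i) applies.

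In (iii), strong stability implies uniform quadratic growth at nearby stationary points for every $\mathcal C^2$-smooth parameterization [4, Theorem 5.34]. We apply this to tilts of $\varphi$ and affine perturbations of $g$, and denote the growth constant by $\mu/2$. Fix small $\kappa,\rho>0$ and take $\rho$-close $z,z'$.

If $\|p-p'\|\ge\kappa\|x-x'\|$, then (2.2) gives (H2) with $r=(2M+\mu)/\kappa^2$. Otherwise there is a matrix $A$ with $\|A\|\le\kappa$ and $A(x-x')=p-p'$. The mapping $G(u):=g(u)+p'+A(u-x')$ satisfies $G(x)=y$ and $G(x')=y'$. Thus $x$ and $x'$ are stationary for the constraint $G(u)\in\Theta$, with the small tilts $v+A^*\lambda$ and $v'+A^*\lambda'$. Adding the two growth inequalities yields
$$\mu\|x-x'\|^2\le\langle v-v'+A^*(\lambda-\lambda'),x-x'\rangle=[z,z'].\qquad\triangle$$

We also need two classical facts about a convex body $S\subset\mathbb R^n$ with centroid $s$. First, each closed half-space with $s$ on its boundary contains at least the fraction $1/\mathrm e$ of the volume of $S$ (Grünbaum [8]). Second, $s-(s'-s)/n\in S$ for all $s'\in S$; see [5].

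## 3 Stabilized SQP with Cutting-Plane Multiplier Updates

Throughout this section (H1) holds. A *constant* is a positive number depending only on $\mu,r,\rho,M$. The letter $C$ denotes constants that may change from line to line.

Given $x,\lambda,\lambda^\circ$ and $\sigma>0$, the stabilized subproblem $\mathcal Q(x,\lambda,\lambda^\circ,\sigma)$ is to find $(d,\lambda^+,y)$ with
$$\nabla\varphi(x)+\nabla^2_{xx}L(x,\lambda)d+\nabla g(x)^*\lambda^+=0,\tag{3.1}$$
$$\lambda^+\in\partial\theta(y),\qquad y=g(x)+\nabla g(x)d-\sigma(\lambda^+-\lambda^\circ).\tag{3.2}$$
For every $d$, relations (3.2) determine $(\lambda^+,y)$ uniquely through the proximal mapping of $\sigma\theta$. The left side of (3.1) then equals $\nabla\Psi(d)$, where
$$\Psi(d):=\langle\nabla\varphi(x),d\rangle+\tfrac12\langle\nabla^2_{xx}L(x,\lambda)d,d\rangle+\min_y\Big\{\theta(y)+\tfrac1{2\sigma}\|g(x)+\nabla g(x)d+\sigma\lambda^\circ-y\|^2\Big\}.$$
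Put $x^+:=x+d$, $v:=\nabla_xL(x^+,\lambda^+)$ and $p:=y-g(x^+)$. Then $z^+=(x^+,\lambda^+,v,p)$ is a KKT quadruple. If $x,x^+\in\mathbb B_\rho(\bar x)$ and $\|\lambda-\bar\lambda\|\le\rho$, Taylor's formula gives
$$\|v-\nabla\Psi(d)\|\le M\|d\|\big(\|d\|+\|\lambda^+-\lambda\|\big),\qquad\|p+\sigma(\lambda^+-\lambda^\circ)\|\le M\|d\|^2.\tag{3.3}$$

**Lemma 3.1 (solvability of subproblems).** *There are constants $K,\bar\epsilon$ with the following property. If $0<\epsilon,\sigma\le\bar\epsilon$, $\|x-\bar x\|\le\epsilon\sqrt\sigma$, $\|\lambda^\circ-\bar\lambda\|\le\epsilon$ and $\|\lambda-\bar\lambda\|\le\bar\epsilon$, then $\mathcal Q(x,\lambda,\lambda^\circ,\sigma)$ has a solution with $\|x^+-\bar x\|\le K\epsilon\sqrt\sigma$ and $\|\lambda^+-\bar\lambda\|\le2\epsilon$.*

**Proof.** Let $K:=2/\sqrt\mu$, and let $d$ minimize $\Psi$ subject to $\|w\|\le K\epsilon\sqrt\sigma$, where $w:=x+d-\bar x$. Then $\langle\nabla\Psi(d),w\rangle\le0$ and $\|d\|\le(K+1)\epsilon\sqrt\sigma$. Put $\zeta:=\|\lambda^+-\bar\lambda\|$. For small $\bar\epsilon$, estimates (3.3) give
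$$\sigma^{-1}[z^+,\bar z]\le-\zeta^2+\epsilon\zeta+C\epsilon^2(\zeta+\bar\epsilon)\le-\tfrac12\zeta^2+\epsilon^2 .$$
By (2.2) the left side is at least $-MK^2\epsilon^2(1+\zeta)$. Hence $\zeta\le C\epsilon$ and $\|p\|\le C\sigma\epsilon$, so $z^+$ is $\rho$-close. Now (H1) yields
$$\mu\|w\|^2/\sigma+\tfrac12\zeta^2\le\epsilon^2+C\sigma\epsilon^2\le2\epsilon^2 .$$
Thus $\zeta\le2\epsilon$, and the constraint on $w$ is inactive. Therefore $\nabla\Psi(d)=0$. $\triangle$

Given $\delta,\tau>0$, we call a solution of $\mathcal Q(x,\lambda,\lambda,\sigma)$ *$\tau$-acceptable* if
$$\|p\|\le\delta\sigma\quad\text{and}\quad\|d\|^2\le\tau\sigma+\delta\|p\|.$$
This test involves only computed quantities. In the analysis we use the scaled values
$$t:=\|d\|^2/\sigma,\qquad u:=\|p\|/\sigma,\qquad b:=\|x^+-\bar x\|^2/\sigma .$$

**Lemma 3.2 (acceptable solutions).** *Let $\delta$ be below a sufficiently small constant. Suppose that $\sigma,\tau\le\delta^2$, $\|\lambda-\bar\lambda\|\le\delta^2$ and $\|x-\bar x\|\le\delta$.*

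**(i)** *Every $\tau$-acceptable solution satisfies $b\le C\delta^4$ and*
$$\tfrac\mu2b+\tfrac12u^2\le\sigma^{-1}\langle\lambda-\bar\lambda,p\rangle+C\tau^2.\tag{3.4}$$

**(ii)** *If $\|x-\bar x\|^2\le\tau\sigma/3$, then a $\tau$-acceptable solution exists.*

**Proof.** Consider any solution for which $t$ and $u$ are below a small constant. By (3.3) we have $\|\lambda^+-\lambda\|\le u+Mt$, so $z^+$ is $\rho$-close. Moreover,
$$\|v\|^2/\sigma\le3M^2t(\sigma t+u^2+M^2t^2),\qquad\sigma^{-1}\langle\lambda^+-\lambda,p\rangle\le-u^2+Mtu .$$
Condition (H1) and Young's inequality give
$$\tfrac\mu2b\le\|v\|^2/(2\mu\sigma)+\sigma^{-1}\langle\lambda^+-\bar\lambda,p\rangle+r\sigma u^2 .$$
Combining these estimates with $Mtu\le u^2/8+2M^2t^2$, we obtain
$$\tfrac\mu2b+\tfrac34u^2\le\sigma^{-1}\langle\lambda-\bar\lambda,p\rangle+Ct^2.\tag{3.5}$$
An acceptable solution has $u\le\delta$ and $t\le\tau+\delta u$, so (3.5) implies (3.4). Since $\sigma^{-1}\langle\lambda-\bar\lambda,p\rangle\le\delta^2u\le\frac12(u^2+\delta^4)$, we also get $b\le C\delta^4$.

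For (ii), Lemma 3.1 with $\epsilon=\delta$ provides a solution with $t\le C\delta^2$ and $u\le C\delta$. By (3.5),
$$\tfrac\mu2b+\tfrac34u^2\le\delta^2u+C\delta^2t .$$
Hence $u\le C\delta^2\le\delta$ and $b\le C\delta^2(u+t)$. Finally,
$$t\le2b+\tfrac23\tau\le C\delta^2(u+t)+\tfrac23\tau,$$
which gives $t\le\tau+\delta u$ for small $\delta$. $\triangle$

**Algorithm 3.3 (stabilized SQP with cuts).** Choose $\delta>0$ and $(x_0,\lambda_0)$. Put
$$\sigma_0:=\delta^2,\qquad\Lambda_0:=\mathbb B_{2\delta^3}(\lambda_0),\qquad q_k:=\tfrac12\exp\Big(-\frac k{30m}\Big),\qquad\tau_k:=\delta^2q_k .$$
At iteration $k$ consider $\mathcal Q(x_k,\lambda_k,\lambda_k,\sigma_k)$.

- *Serious step.* If it has a $\tau_k$-acceptable solution, take any one and store its residual $p$. Set $x_{k+1}:=x_k+d$ and $\sigma_{k+1}:=q_k\sigma_k$. Leave $\Lambda_k$ and $\lambda_k$ unchanged.
- *Null step.* Otherwise set $x_{k+1}:=x_k$ and $\sigma_{k+1}:=\sigma_k/q_k^2$. With the last stored $p$, put $\Lambda_{k+1}:=\{\lambda\in\Lambda_k\mid\langle\lambda_k-\lambda,p\rangle\ge0\}$. Let $\lambda_{k+1}$ be the centroid of $\Lambda_{k+1}$.

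If $\nabla^2_{xx}L(x_k,\lambda_k)$ is positive definite, the subproblem has exactly one solution, which is simply tested. In general we follow the usual convention of local SQP theory and count the search for a localized solution as one subproblem.

**Theorem 3.4 (rate of convergence).** *Assume* (H1). *There is a constant $\bar\delta$ such that, if $\delta\le\bar\delta$, $\|x_0-\bar x\|\le\delta^3$ and $\|\lambda_0-\bar\lambda\|\le\delta^3$, then Algorithm* 3.3 *is well defined and*
$$\|x_k-\bar x\|\le\delta\exp\Big(-\frac k5-\frac{k^2}{240m}\Big)\quad\text{for all }k\ge0.\tag{3.6}$$

**Proof.** We show by induction that $\Lambda_k$ has interior points, that
$$\sigma_k\le\delta^2\exp\Big(-\frac k2-\frac{k^2}{120m}\Big),\qquad\|x_k-\bar x\|^2\le\frac{\delta^2\sigma_k}{q_k},\tag{3.7}$$
and that
$$\|x_k-\bar x\|^2\le\tau_k\sigma_k/3\quad\text{if }k=0\text{ or iteration }k-1\text{ was null}.\tag{3.8}$$
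These statements hold for $k=0$, and (3.7) implies (3.6). Suppose they hold up to $k$. Since $\lambda_i\in\Lambda_0$, we have $\|\lambda_i-\bar\lambda\|\le3\delta^3\le\delta^2$. Hence Lemma 3.2 applies at all iterations $i\le k$.

**Step 1.** *The primal error.* If iteration $k$ is serious, then $\|x_{k+1}-\bar x\|^2\le C\delta^4\sigma_k\le\delta^2\sigma_{k+1}/q_{k+1}$.

If it is null, then (3.8) and Lemma 3.2(ii) show that $k\ge1$ and that iteration $k-1$ was serious. In particular, a residual has been stored. Since $q_{k+1}q_{k-1}=q_k^2$, we have $\tau_{k+1}\sigma_{k+1}=\delta^2\sigma_{k-1}$. Therefore
$$\|x_{k+1}-\bar x\|^2\le C\delta^4\sigma_{k-1}\le\tau_{k+1}\sigma_{k+1}/3 .$$
This proves (3.8) and the second part of (3.7) for $k+1$.

**Step 2.** *A null step separates with a margin.* Let iteration $k$ be null, and let $b,u,p$ refer to iteration $k-1$. Then $\lambda_k=\lambda_{k-1}$. By Lemma 3.2(ii),
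$$b>\tau_kq_{k-1}/3\ge\tau_{k-1}^2/(6\delta^2).$$
For small $\delta$, the term $C\tau_{k-1}^2$ in (3.4) is thus at most $\mu b/4$. Consequently
$$\sigma_{k-1}^{-1}\langle\lambda_k-\bar\lambda,p\rangle\ge\tfrac\mu4b+\tfrac12u^2\ge u\sqrt{\mu b/2}\ge u\tau_k .$$
As $b>0$, this shows that $p\ne0$ and $\langle\lambda_k-\bar\lambda,p\rangle\ge\tau_k\|p\|$. So the retained half-space contains $\mathbb B_{\tau_k}(\bar\lambda)$, and $\tau_k\le3\delta^3$. The $\tau_i$ decrease and $\Lambda_0\supset\mathbb B_{\delta^3}(\bar\lambda)$. It follows that $\Lambda_{k+1}\supset\mathbb B_{\tau_k/3}(\bar\lambda)$.

**Step 3.** *Null steps are rare.* Suppose that $\nu\ge1$ of the iterations $0,\dots,k$ are null, the last one being $i$. By Step 2 and Grünbaum's theorem,
$$(1-1/\mathrm e)^\nu\ge\Big(\frac{\tau_i}{6\delta^3}\Big)^m=\Big(\frac{q_i}{6\delta}\Big)^m\ge\mathrm e^{-i/30}\quad\text{for }\delta\le\tfrac1{12}.$$
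Hence $\nu\le k/12$, which is also true when $\nu=0$. A null iteration $i$ multiplies $\sigma_i$ by $q_i\cdot q_i^{-3}$. With $j:=k+1$ we get
$$\ln\frac{\sigma_j}{\sigma_0}\le-j\ln2-\frac{j(j-1)}{60m}+\frac{j-1}4\Big(\ln2+\frac j{30m}\Big)\le-\frac j2-\frac{j^2}{120m}.$$
This completes the induction. $\triangle$

**Remark 3.5 (avoiding centroids).** One may instead use central-cut ellipsoid updates [7], cutting again by a hyperplane that separates the center from $\Lambda_0$ whenever the center lies outside $\Lambda_0$. Each cut costs $O(m^2)$ operations and multiplies the volume by at most $\exp(-1/(2m+2))$. The proof then holds with $m(m+1)$ in place of $m$ in $q_k$ and in (3.6).

## 4 Acceleration for Exponents above One Half

In this section (H2) and (H3) hold with $\alpha=(1+\gamma)/2$ and $\gamma\in(0,1]$. Constants may now depend on $\ell$ as well, but not on $\gamma$. The multipliers need not be stable, so the Hessian in a Newton step may be taken at a wrong multiplier. We repair this by a second step with the same stabilization term.

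Fix $\lambda^\circ$. Call a solution of a subproblem *short* if $\|d\|\le\delta\sqrt\sigma$ and $\|\lambda^+-\lambda^\circ\|\le\delta$. A *double step* from $(x_k,\sigma_k)$ takes a short solution $(d',\lambda')$ of $\mathcal Q(x_k,\lambda^\circ,\lambda^\circ,\sigma_k)$ and then a short solution $(d'',\lambda'')$ of $\mathcal Q(x_k+d',\lambda',\lambda^\circ,\sigma_k)$. It sets
$$x_{k+1}:=x_k+d'+d'',\qquad\sigma_{k+1}:=\sigma_k^{1+\gamma/6}.$$

**Theorem 4.1 (convergence of order above one).** *Assume* (H2) *and* (H3), *and let $\delta$ be below a sufficiently small constant. If $\|\lambda^\circ-\bar\lambda\|\le\delta^2$, $\sigma_0^\gamma\le\delta^{12}$ and $\|x_0-\bar x\|\le\sigma_0^{(2+\gamma)/4}$, then all double steps exist and $\|x_k-\bar x\|\le\sigma_k^{(2+\gamma)/4}$ for all $k$.*

**Proof.** Write $\sigma:=\sigma_k$ and $\xi:=\sigma^{\gamma/4}\le\delta^3$, so that $\sigma^\alpha=\xi^2\sqrt\sigma$. Suppose that $\|x_k-\bar x\|\le\xi\sqrt\sigma$. Lemma 3.1 with $\epsilon=\delta^2$ gives a short solution of the first subproblem.

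By (3.3), every short solution of either subproblem yields a $\rho$-close quadruple with $\|p\|\le\sigma$ and $\|v\|\le3M\delta\|d\|$. For $x':=x_k+d'$, condition (H3) therefore gives
$$\|x'-\bar x\|\le C\delta\|d'\|+\ell\xi^2\sqrt\sigma .$$
Since $\|d'\|\le\xi\sqrt\sigma+\|x'-\bar x\|$, both $\|d'\|$ and $\|x'-\bar x\|$ are at most $C\xi\sqrt\sigma\le\delta^2\sqrt\sigma$. By Lemma 3.1 the second subproblem has a short solution too.

Let $z',z''$ be the two resulting quadruples, and put $\zeta:=\|\lambda''-\lambda'\|\le2\delta$. By (3.3),
$$p''-p'=-\sigma(\lambda''-\lambda')+R,\qquad\|R\|\le M(\|d'\|^2+\|d''\|^2).$$
Condition (H2) now yields
$$\begin{aligned}\mu\|d''\|^2+\sigma\zeta^2&\le(\|v'\|+\|v''\|)\|d''\|+\zeta\|R\|+2r\sigma^2\zeta^2+2r\|R\|^2\\&\le C\delta(\|d'\|^2+\|d''\|^2)+\tfrac12\sigma\zeta^2 .\end{aligned}$$
Hence $\|d''\|\le C\xi\sqrt\sigma$ and $\zeta\le C\xi$. By (3.3) again, $\|v''\|\le C\xi^2\sqrt\sigma$. A second use of (H3) gives
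$$\|x_{k+1}-\bar x\|\le C\xi^2\sqrt\sigma\le\xi^{3/2}\sqrt\sigma=\sigma^{1/2+3\gamma/8}.$$
It remains to note that $(1+\gamma/6)(2+\gamma)/4\le\frac12+\frac{3\gamma}8$. $\triangle$

**Corollary 4.2 (number of subproblems).** *Assume* (H2) *and* (H3), *and let $T=\ln(1/\varepsilon)\ge1$. Starting within a constant distance of $(\bar x,\bar\lambda)$, a point of $\mathbb B_\varepsilon(\bar x)$ is found with at most*
$$C\gamma^{-1}\ln\big(1+\gamma\sqrt{mT}\big)\tag{4.1}$$
*subproblems.*

**Proof.** Fix a constant $\delta$ admissible in Theorems 3.4 and 4.1. If $\gamma^2mT\le1$, Algorithm 3.3 needs at most $17\sqrt{mT}$ subproblems, which is within (4.1).

Otherwise run that algorithm for $k_1:=\lceil60\gamma^{-1}\ln(1/\delta)\rceil$ iterations. Then start double steps from $x_{k_1}$, with $\lambda^\circ:=\lambda_0$ and initial parameter $\exp(-k_1/5-k_1^2/(240m))$. Theorem 4.1 applies. After $j$ double steps the error is at most $\exp\big(-(1+\gamma/6)^j/(m\gamma^2)\big)$. So $j=\lceil7\gamma^{-1}\ln(\gamma^2mT)\rceil$ suffices, and $k_1+2j$ is within (4.1). $\triangle$

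## 5 Lower Bounds and Exact Orders of Complexity

We first specify the model. A *query* consists of a vector $y^\circ\in\mathbb R^m$ and an arbitrary $m\times m$ matrix $W$. An *answer* is a pair $(y,\lambda)$ with
$$y=y^\circ-W\lambda,\qquad\lambda\in\partial\theta(y),\tag{5.1}$$
together with the germ of $\theta$ at $y$. For globally Lipschitz $\theta$, answers exist by Kakutani's theorem. If $W$ is symmetric and positive semidefinite, then $y$ is unique.

A *method* is deterministic and knows $\varphi$ and $g$ completely. It chooses each query from the previous answers, and it outputs a point $x_k$ after the $k$-th answer.

The KKT system of any subproblem
$$\text{minimize }\ \langle c,d\rangle+\tfrac12\langle Qd,d\rangle+\theta(Ad+b),\qquad Q=Q^*\text{ nonsingular},$$
in any number of variables, reduces to (5.1) with $W=AQ^{-1}A^*$. The model thus covers basic, stabilized and quasi-Newton SQP steps with nonsingular matrices, second-order corrections, and proximal steps for $\theta$ in any metric. The choice $W=0$ evaluates $\theta$ and all its local derivatives.

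Next we fix the test problems. Let $m=2n$, write $y=(y',y'')\in\mathbb R^n\times\mathbb R^n$, and put
$$\varphi(x):=\tfrac12\|x\|^2,\qquad g(x):=(x,x^2).$$
Let $\theta$ be convex and $\eta$-Lipschitz with $0<\eta\le\frac15$. Then all problems $\mathcal P(v,p)$ are strongly convex, and (2.1) gives
$$[z,z']\ge\langle\Delta\lambda,\Delta y\rangle+\tfrac12\|\Delta x\|^2,\tag{5.2}$$
where $\Delta$ denotes differences between the two quadruples.

The class $\mathcal C(m,\alpha)$ consists of those problems of this form whose solutions satisfy (2.3) globally with $\ell=2$. By (5.2), every such $\theta$ gives a member of $\mathcal C(m,\frac12)$. All members satisfy (H2) and (H3) with $\mu=\frac12$, $r=0$, $\rho=1$ and $M=\ell=2$.

We construct $\psi(y):=\theta(y)+\frac12\langle\mathbf 1,y''\rangle$ instead of $\theta$. This only shifts $y^\circ$ in (5.1), and the objective becomes $\psi\circ g$. The building blocks are the affine *pieces*
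$$\pi_{a,s,h}(y):=h+\langle s,D_a(y)\rangle,\qquad D_a(y):=y''-2a\circ y'+a^2 .$$
They satisfy $\pi_{a,s,h}(g(x))=h+\langle s,(x-a)^2\rangle$. Their gradients $(-2s\circ a,s)$ are affine in $a$, and
$$D_{\tilde a}(y)=D_a(y)-2(\tilde a-a)\circ(y'-a)+(\tilde a-a)^2.\tag{5.3}$$
We always have $\|a\|\le\eta/4$ and $\|s-\frac12\mathbf 1\|\le\eta/2$. Hence $s\in[0.4,0.6]^n$, and the functions $\theta$ built below are $\eta$-Lipschitz.

**Lemma 5.1 (choice of the next center).** *Given $a,y,\hat x$ and $\varrho>0$, there is a point $c$ such that every $\tilde a\in\mathbb B_\varrho(c)$ satisfies $\|\tilde a-\hat x\|\ge\varrho$, $\|\tilde a-a\|\le9\varrho$ and*
$$\pi_{\tilde a,\tilde s,\tilde h}(y)-\pi_{a,s,h}(y)\le\tilde h-h+49\varrho^2+\langle\tilde s-s,D_a(y)\rangle-2\varrho\|y'-a\|\tag{5.4}$$
*for all $s,\tilde s\in[0.4,0.6]^n$ and all $h,\tilde h$.*

**Proof.** Take a unit vector $u$ with $y'-a=\|y'-a\|u$. One of the points $a+4\varrho u$ and $a+8\varrho u$ is at distance at least $2\varrho$ from $\hat x$. Call it $c$. Then $\langle\tilde s\circ(\tilde a-a),u\rangle\ge1.6\varrho-0.6\varrho=\varrho$, and (5.3) gives (5.4). $\triangle$

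**Theorem 5.2 (lower bound in the Hölderian case).** *For every method there are a problem in $\mathcal C(m,\frac12)$ and correct answers to its queries such that*
$$\|x_k-\bar x\|\ge\exp\big(-2k^2/m-C_{m,\eta}\,k\ln(k+1)\big)\quad\text{for all }k\ge1,$$
*where $C_{m,\eta}$ depends only on $m$ and $\eta$.*

**Proof.** We answer query $j$ with $\psi_j:=\max\{\pi_1,\dots,\pi_j\}$, where $\psi_0:=-\infty$. The piece $\pi_j$ is taken from the family
$$\mathcal F_j:=\{\pi_{a,s,h}\mid a\in\mathbb B_{\varrho_j}(c_j),\ s\in S_j,\ h_j\le h\le h_j+\varrho_j^2\}.$$
These families will be nested, and $S_j$ will be a convex body with $\operatorname{vol}S_j\ge\mathrm e^{-2(j-1)}\operatorname{vol}S_1$. Start with $c_1:=0$, $\varrho_1:=\eta/4$, $h_1:=0$ and $S_1:=\mathbb B_{\eta/2}(\frac12\mathbf 1)$.

**Step 1.** *A long direction.* Let $s$ be the centroid of $S_j$. By the volume bound, some point of $S_j$ lies at distance at least $\frac\eta2\mathrm e^{-2j/n}$ from $s$. Hence there is $\omega$ with
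$$s\pm\omega\in S_j,\qquad\frac\eta{2n}\mathrm e^{-2j/n}\le\|\omega\|\le1 .$$
Choose a coordinate vector $\mathbf e_i$ with $|\omega_i|\ge\|\omega\|/\sqrt n$. Put $P:=j^{2n+1}$ and $\beta:=\varrho_j/(2P)$.

**Step 2.** *There are a piece $\pi=\pi_{a,s,h}$ with $\|a-c_j\|\le\varrho_j/4$ and $h_j\le h\le h_j+\varrho_j^2/4$, and an answer $(y,\lambda)$ for $\max\{\psi_{j-1},\pi\}$, such that at least one of the following holds:*
$$\psi_{j-1}(y)-\pi(y)\ge\frac{\varrho_j^2}4,\qquad\|y'-a\|\ge\frac\beta{16},\qquad|\langle\omega,D_a(y)\rangle|\ge\frac{\|\omega\|\beta^2}{16\sqrt n}.\tag{5.5}$$

Consider $P+1$ candidates with height $h^*:=h_j+\varrho_j^2/4$ and centers $c_j+t\mathbf e_i$, where the values $t$ are equally spaced in $[-\varrho_j/4,\varrho_j/4]$. Their spacing is $\beta$. Take an answer for each candidate. We may assume that the second alternative fails for all of them.

By Carathéodory's theorem, each multiplier is a convex combination, with positive weights, of the gradients of at most $2n+1$ active pieces. Suppose that for some candidate only old pieces occur. Lowering its height to $h_j$ keeps the answer valid and gives the first alternative.

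Otherwise the new piece always occurs. There are at most $P$ index sets, so two candidates $t_1\ne t_2$ use the same set $I$ of old pieces. Denote their pieces by $\pi^l$, their centers by $a^l$, their answers by $(y_l,\lambda_l)$ and the weights of $\pi^l$ by $\kappa_l>0$, for $l=1,2$. Let $(y,\lambda)$ be the midpoint of the two answers, and put
$$t:=\frac{\kappa_1t_1+\kappa_2t_2}{\kappa_1+\kappa_2},\qquad a:=c_j+t\mathbf e_i .$$
Choose $h$ so that $\pi:=\pi_{a,s,h}$ satisfies $\pi(y)=\frac12\big(\pi^1(y_1)+\pi^2(y_2)\big)$.

By convexity $\pi(y)\ge\psi_{j-1}(y)$, and every piece in $I$ takes the value $\pi(y)$ at $y$. Moreover, $\lambda$ is a convex combination of $\nabla\pi$ and the gradients of the pieces in $I$, and $y=y^\circ-W\lambda$. So $(y,\lambda)$ is an answer for $\max\{\psi_{j-1},\pi\}$.

By (5.3),
$$D_a(y)=\tfrac12\sum_lD_{a^l}(y_l)+\vartheta\,\mathbf e_i,\qquad\vartheta:=\tfrac12\sum_l\big[(t-t_l)^2-2(t-t_l)(y_l'-a^l)_i\big].$$
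Since $t$ lies between $t_1$ and $t_2$, and $\|y_l'-a^l\|\le|t_1-t_2|/16$, we get
$$\tfrac3{16}(t_1-t_2)^2\le\vartheta\le\tfrac9{16}(t_1-t_2)^2 .$$
The upper estimate shows that $h=h^*-s_i\vartheta$ lies in $[h_j,h^*]$. The lower estimate shows that one of the three answers satisfies the third alternative. This proves Step 2.

**Step 3.** *Hiding all later pieces.* Take $\pi_j:=\pi$ and return the answer $(y,\lambda)$ from Step 2. The method then outputs $x_j$. Choose the sign of $\omega$ so that $\langle\omega,D_a(y)\rangle\le0$, and put
$$S_{j+1}:=\frac n{n+1}\big\{\tilde s\in S_j\mid\langle\tilde s-s,D_a(y)\rangle\le0\big\}+\frac{s+\omega}{n+1},$$
$$\varrho_{j+1}:=\frac{\|\omega\|\beta}{800n},\qquad h_{j+1}:=h+49\varrho_{j+1}^2 .$$
Take $c_{j+1}$ from Lemma 5.1 with $\hat x=x_j$ and $\varrho=\varrho_{j+1}$. Then $\mathcal F_{j+1}\subset\mathcal F_j$, and $\operatorname{vol}S_{j+1}\ge\mathrm e^{-2}\operatorname{vol}S_j$ by Grünbaum's theorem.

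For $\tilde\pi\in\mathcal F_{j+1}$, inequality (5.4) gives
$$\tilde\pi(y)-\psi_j(y)\le99\varrho_{j+1}^2-\big(\psi_j(y)-\pi(y)\big)-2\varrho_{j+1}\|y'-a\|-\frac{|\langle\omega,D_a(y)\rangle|}{n+1}.$$
The three subtracted terms are nonnegative, and by (5.5) one of them is at least $100\varrho_{j+1}^2$. So $\tilde\pi(y)\le\psi_j(y)-\varrho_{j+1}^2$.

**Step 4.** *The limit problem.* Let $\psi:=\sup_j\pi_j$. The pieces are uniformly Lipschitz, so by Step 3 we have $\psi=\psi_j$ near the $j$-th answer. Thus all answers are correct for $\psi$.

Let $\bar a$ be the common point of the nested balls $\mathbb B_{\varrho_j}(c_j)$, and put $\bar h:=\lim h_j$. By Lemma 5.1, $\pi_j(g(\bar a))\le h_{j+1}\le\bar h$ for all $j$. On the other hand, $\psi\circ g\ge h_j$ everywhere for all $j$. Hence $\bar x=\bar a$, and $\|x_k-\bar x\|\ge\varrho_{k+1}$. Finally,
$$\ln\frac{\varrho_j}{\varrho_{j+1}}\le\frac{2j}n+(2n+1)\ln j+\ln\frac{3200n^2}\eta .$$
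Summing over $j\le k$ completes the proof. $\triangle$

For $\alpha>\frac12$ the corners of the maximum have to be rounded, each on its own scale.

**Theorem 5.3 (lower bound for larger exponents).** *Let $\alpha=(1+\gamma)/2$ with $\gamma\in(0,1]$. For every method there are a problem in $\mathcal C(m,\alpha)$ and correct answers to its queries such that*
$$\|x_k-\bar x\|\ge\exp\big(-C_\eta\min\{k,1/\gamma\}^2(2\alpha)^k\big)\quad\text{for all }k\ge1,$$
*where $C_\eta$ depends only on $\eta$.*

**Proof.** **Step 1.** *Reduction.* We show that it suffices to construct $\theta$ whose gradient is $\gamma$-Hölder with constant 1. For such $\theta$, applying the descent inequality to $\theta-\langle\nabla\theta(y),\cdot\rangle$ and symmetrizing gives the standard estimate
$$\langle\Delta\lambda,\Delta y\rangle\ge\tfrac{2\gamma}{1+\gamma}\|\Delta\lambda\|^{1+1/\gamma}.$$
If $\Delta v=0$, then (5.2) yields $\|\Delta\lambda\|\le\gamma^{-\gamma}\|\Delta p\|^\gamma\le2\|\Delta p\|^\gamma$, and hence $\|\Delta x\|\le2\|\Delta p\|^\alpha$. If $\Delta p=0$, it yields $\|\Delta x\|\le2\|\Delta v\|$. So the problem belongs to $\mathcal C(m,\alpha)$.

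We let $\theta$ depend only on $(y_1',y_1'')$. A query then restricts to a query in these two coordinates, so we may assume $n=1$.

**Step 2.** *Scales and rounded maxima.* Put $\varrho_1:=\eta/4$ and
$$b_j:=10^{-5}4^{-j}\eta,\qquad\varrho_{j+1}:=b_j\varrho_j^{1+\gamma},\qquad R_j:=b_j\varrho_j^{2\gamma},\qquad w_j:=R_j\varrho_j^2/200 .$$
Then
$$\varrho_{j+1}\le R_j,\qquad R_{j+1}\le R_j/4,\qquad100\varrho_{j+1}^2\le w_j,\qquad\varrho_j\varrho_{j+1}\ge200w_j.\tag{5.6}$$
Let $\chi_j(t):=(t+w_j)^2/(4w_j)$ for $|t|\le w_j$, and $\chi_j(t):=\max\{t,0\}$ otherwise. Define $A\vee_jB:=A+\chi_j(B-A)$. This operation is jointly convex and nondecreasing in both arguments. It exceeds $\max\{A,B\}$ by an amount in $[0,w_j/4]$, and equals it when $|A-B|\ge w_j$.

We answer query $j$ with
$$\psi_j:=\pi_1\vee_1\big(\pi_2\vee_2(\cdots\vee_{j-1}\pi_j)\big),\qquad\pi_j:=\pi_{a_j,s_j,h_j}.$$
Here $h_1:=0$ and $h_{j+1}:=h_j+2w_j$. We start with $s_1:=\frac12$ and $c_1:=0$, and we will choose $a_j\in\{c_j,c_j\pm\varrho_j/2\}$.

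After the answer $y_j$, take $c_{j+1}$ from Lemma 5.1 for $(a_j,y_j,x_j,\varrho_{j+1})$. Put $s_{j+1}:=s_j\pm\frac34R_j$, with the sign for which $(s_{j+1}-s_j)D_{a_j}(y_j)\le0$. The intervals $[c_j-\varrho_j,c_j+\varrho_j]$ are nested, and so are the intervals $[s_j-R_j,s_j+R_j]$.

**Step 3.** *Choice of $a_j$.* Let
$$E_j(a):=\{y\mid|y'-a|\le\varrho_j,\ |D_a(y)|\le\varrho_j^2\}.$$
Suppose that $j\ge2$, $|a-c_j|\le\varrho_j$ and $y\in E_j(a)$. By Lemma 5.1 and (5.3), we have $|y'-a_{j-1}|\le10\varrho_j$ and $|D_{a_{j-1}}(y)|\le100\varrho_j^2$. Hence $y\in E_{j-1}(a_{j-1})$ and
$$\pi_{a,s_j,h_j}(y)-\pi_{j-1}(y)\ge2w_{j-1}-61\varrho_j^2>w_{j-1}.$$
Iterating this, we see that the choice $a_j=a$ makes $\psi_j=\pi_j$ near every point of $E_j(a)$.

Take an answer $y_a$ for each of the three candidates $a$. We claim that one of them satisfies
$$|y_a'-a|\ge\varrho_j/20\quad\text{or}\quad|D_a(y_a)|\ge\varrho_j^2/20.\tag{5.7}$$
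If not, then $y_a\in E_j(a)$ for all three, so $y_a=y^\circ-W\nabla\pi_{a,s_j,h_j}$ is affine in $a$. Thus $y_{c_j}$ is the midpoint of the other two answers. At both of those, (5.3) gives $D_{c_j}>(\frac14-\frac1{10})\varrho_j^2$. The same then holds at $y_{c_j}$, which is a contradiction. We take as $a_j$ a candidate satisfying (5.7).

**Step 4.** *The limit problem.* For $l>j$ we have $h_l-h_j\le2w_j+\varrho_{j+1}^2$ and $(s_l-s_j)D_{a_j}(y_j)\le-\frac12R_j|D_{a_j}(y_j)|$. By (5.4), (5.6) and (5.7),
$$\pi_l(y_j)-\pi_j(y_j)\le2w_j+50\varrho_{j+1}^2-5w_j\le-2w_j .$$
Since $\sum_{l>j}w_l<w_j$, all $\psi_l$ with $l>j$ agree with $\psi_j$ on one neighborhood of $y_j$. The functions $\psi_l$ increase to a finite convex function $\psi$, and all answers are correct for $\psi$.

Let $\bar a:=\lim a_j$ and $\bar h:=\lim h_j$. Then $g(\bar a)\in E_{j+1}(\bar a)\subset E_j(a_j)$, so $\psi(g(\bar a))=\lim\pi_j(g(\bar a))=\bar h$. Since $\psi\circ g\ge\bar h$ everywhere, we have $\bar x=\bar a$ and $|x_k-\bar x|\ge\varrho_{k+1}$.

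**Step 5.** *The Hölder constant and the rate.* For $l>j$ we have $\|\nabla\pi_l-\nabla\pi_j\|\le20R_j$. The same bound holds for $\|\nabla F-\nabla\pi_j\|$, where $F$ is any rounded maximum of such pieces $\pi_l$. Moreover,
$$\nabla(\pi_j\vee_jF)=\nabla\pi_j+\chi_j'(F-\pi_j)(\nabla F-\nabla\pi_j),$$
where $\chi_j'$ takes values in $[0,1]$ and is $1/(2w_j)$-Lipschitz. So the $\gamma$-Hölder constant of this gradient exceeds that of $\nabla F$ by at most
$$20R_j\big(10R_j/w_j\big)^\gamma\le40000\,b_j .$$
These numbers sum to less than 1, and the bound passes to $\psi$.

Finally, $u_j:=\ln(1/\varrho_j)$ satisfies $u_{j+1}\le(1+\gamma)u_j+C_\eta j$. Hence, with $C_\eta$ enlarged as needed,
$$u_{k+1}\le C_\eta(1+\gamma)^k\sum_{j\le k}j(1+\gamma)^{-j}\le2C_\eta(1+\gamma)^k\min\{k,1/\gamma\}^2.\qquad\triangle$$

Theorems 5.2 and 5.3 each give a single problem that is hard at every iteration. Thus no method has R-order above $2\alpha$ on all of $\mathcal C(m,\alpha)$.

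Let $N(m,\alpha,\varepsilon)$ be the least $k$ for which some method guarantees $\|x_k-\bar x\|\le\varepsilon$ for all problems in $\mathcal C(m,\alpha)$ and all correct answers.

**Theorem 5.4 (exact orders of complexity).** *There are absolute constants $\eta,c,C,\varepsilon_0>0$ such that the following hold for every even $m$, with $T=\ln(1/\varepsilon)$.*

**(i)** *For all $\varepsilon$ below a threshold depending on $m$,*
$$c\sqrt{mT}\le N(m,\tfrac12,\varepsilon)\le C\sqrt{mT}.$$

**(ii)** *For all $\gamma=2\alpha-1\in(0,1]$ and $\varepsilon\le\varepsilon_0$,*
$$\frac c\gamma\ln\big(1+\gamma\sqrt T\big)\le N(m,\alpha,\varepsilon)\le\frac C\gamma\ln\big(1+\gamma\sqrt{mT}\big).$$

**Proof.** On the test problems, the constants of Sections 3 and 4 are absolute. The Hessians used there are positive definite, so each subproblem is one query with a unique answer. Since $\|\bar\lambda\|\le\eta$ and $\|\bar x\|\le2\eta$, the starting pair $(0,0)$ is admissible for $\eta=\delta^3/2$. Theorem 3.4 and Corollary 4.2 give the upper bounds.

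The lower bound in (i) follows from Theorem 5.2. For (ii), Theorem 5.3 with $k=N(m,\alpha,\varepsilon)$ gives
$$T\le C\min\{k,1/\gamma\}^2\mathrm e^{\gamma k}\le C\mathrm e\,\Big(\frac{\mathrm e^{\gamma k}-1}\gamma\Big)^2 .$$
Hence $k\ge\gamma^{-1}\ln(1+c\gamma\sqrt T)$ for some absolute $c\le1$. Concavity of the logarithm finishes the proof. $\triangle$

The two bounds in (ii) differ by a factor of at most $C\sqrt m/c$. For fixed $\gamma$ and $m$, their ratio tends to $C/c$ as $\varepsilon\downarrow0$.

## 6 Applications to Semidefinite Programming

For cone-reducible constraints, Theorem 3.4 needs only the ordinary second-order sufficient condition. Let $\theta$ be the indicator of a closed convex set $\Theta$ that coincides near $\bar y$ with $h^{-1}(K)$. Here $K$ is a closed convex cone, $h$ is $\mathcal C^2$-smooth, $h(\bar y)=0$, and $\nabla h(\bar y)$ is surjective. Write $\bar\lambda=\nabla h(\bar y)^*\bar\nu$ and $A:=\nabla g(\bar x)$, and define
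$$\Gamma(w):=\langle\nabla^2_{xx}L(\bar x,\bar\lambda)w,w\rangle+\langle\bar\nu,\nabla^2h(\bar y)(Aw,Aw)\rangle .$$

**Lemma 6.1 (second-order sufficiency implies (H1)).** *If $\Gamma(w)>0$ for all $w\ne0$ with $\nabla h(\bar y)Aw\in K\cap\{\bar\nu\}^\perp$, then* (H1) *holds.*

**Proof.** Otherwise there are KKT quadruples $z_k\to\bar z$ with
$$[z_k,\bar z]+k\|p_k\|^2<\|w_k\|^2/k,\qquad w_k:=x_k-\bar x .$$
By (2.2), $w_k\ne0$ and $p_k=o(\|w_k\|)$. Along a subsequence, $w_k/\|w_k\|\to w$ and $(y_k-\bar y)/\|w_k\|\to Aw$.

We have $\lambda_k=\nabla h(y_k)^*\nu_k$, where $\nu_k\to\bar\nu$ lie in the polar cone of $K$ and $\langle\nu_k,h(y_k)\rangle=0$. Expanding $h$ at $y_k$ and at $\bar y$ in (2.1), we obtain
$$[z_k,\bar z]=-\langle\bar\nu,h(y_k)\rangle+\|w_k\|^2\big(\Gamma(w)+o(1)\big).$$
The first term on the right is nonnegative. Hence $\Gamma(w)\le0$ and $\langle\bar\nu,h(y_k)\rangle=O(\|w_k\|^2)$. The limit $\nabla h(\bar y)Aw$ of $h(y_k)/\|w_k\|$ therefore lies in $K\cap\{\bar\nu\}^\perp$. This contradicts the assumption. $\triangle$

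**Theorem 6.2 (degenerate semidefinite programs).** *Let $\Theta$ be the cone of positive semidefinite $s\times s$ matrices, and let $\bar y^\dagger$ be the Moore–Penrose inverse of $\bar y$. Suppose that*
$$\langle\nabla^2_{xx}L(\bar x,\bar\lambda)w,w\rangle-2\langle\bar\lambda,(Aw)\bar y^\dagger(Aw)\rangle>0$$
*for all $w\ne0$ such that $Aw$ is tangent to $\Theta$ at $\bar y$ and orthogonal to $\bar\lambda$. Then, for small $\delta$ and a starting pair within $\delta^3$ of $(\bar x,\bar\lambda)$, Algorithm* 3.3 *reaches any accuracy $\varepsilon\in(0,1)$ within $\lceil11(s+1)\sqrt{\ln(1/\varepsilon)}\,\rceil$ subproblems.*

**Proof.** Choose a basis in which $\bar y=\operatorname{diag}(D,0)$ with $D$ positive definite. The Schur complement $h(Y):=Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}$ reduces $\Theta$ to a smaller semidefinite cone, and $\Gamma$ becomes the displayed form. Apply Lemma 6.1 and Theorem 3.4 with $m=s(s+1)/2$. $\triangle$

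No constraint qualification, strict complementarity or uniqueness of multipliers is needed here. Apart from $s$, the problem data affect only the admissible size of $\delta$.

## 7 Concluding Remarks

On the classes $\mathcal C(m,\alpha)$, the exponent of full stability determines how fast deterministic methods based on linearized subproblems can converge. The exponent $\frac12$ of [16] permits the rate $\exp(-\Theta(k^2/m))$ and nothing better. Every larger exponent permits an R-order above one, but not above $2\alpha$.

The results have definite limits. The upper bounds are local, and they count subproblems rather than arithmetic operations. They use (H1) or (H2), which we have not derived from Hölderian full stability alone; a related implication is left open in [3]. The lower bounds concern an unknown finite convex function $\theta$. They do not apply to a fixed known cone, such as the semidefinite one, or to subproblems that keep quadratic terms of $g$ inside $\theta$, as in [1].

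Three questions remain. The first is whether (4.1) is sharp for small $\varepsilon$ jointly in $m$ and $\alpha$. The second is the exact optimal R-order per subproblem, which by Theorems 4.1 and 5.3 lies between $\sqrt{1+\gamma/6}$ and $1+\gamma$. The third is whether randomization can beat the lower bounds.
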